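\documentclass[pra]{revtex4}

\usepackage{amssymb,amsmath,amsfonts,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}

\def\Tr{{\rm Tr}}
\def\E{\mathbb{E}}

\begin{document}

\title{A concave rank penalty for Pauli tomography, with the minimax exponent at every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the density matrix $\rho$ of $n$ qubits from the $3^n$ Pauli settings, each measured $m$ times, that is, from $N=m3^n$ copies. In the oracle inequality of Alquier, Butucea, Hebiri, Meziani and Morimae, the rank $k$ costs $kn4^n/N$ in squared Frobenius norm. Later work gives $\min(kn3^n,5^n)/N$. We prove an oracle inequality with leading constant one in which the cost is $\Psi(k)/N$ up to a polynomial factor in $n$. The function $\Psi$ is explicit and concave, and
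$$\Psi(k)\le k\,(5/2)^n\min\{(21/20)^n,\ (2^n/k)^{1/11}\}.$$
For every $k$ from $1$ to $2^n$, and for large $m$, we show that $\Psi(k)/N$ is the minimax rate, up to polynomial factors, for estimating the rank $k$ part of a state whose rank is approximately $k$. We also find the minimax exponent in every Schatten norm of order $p\geq 2$. It has a transition at $p=22$.
\end{abstract}

\maketitle

\section{Introduction}

A register of $n$ qubits is usually characterized by measuring one Pauli observable on each qubit, for all $3^n$ choices of observables. The number $N$ of copies needed grows exponentially with $n$. Since the states prepared in a laboratory tend to be close to matrices of lower rank, one would like to know the base of this exponential as a function of the rank.

Alquier {\it et al.}~\cite{ABHMM} adapted the rank penalized method of \cite{BSW} to this experiment. They approximate the linear inversion estimator $\hat\rho^{\,\rm lin}$ under the penalty $\nu\cdot{\rm rank}$. Their main theorem says that, if $\theta>0$ and $\nu\ge(1+\theta)\|\hat\rho^{\,\rm lin}-\rho\|^2$, the squared Frobenius error is at most
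\begin{equation}\label{old}
\min_k\Big\{(1+2/\theta)^2\sum_{j>k}\lambda_j^2(\rho)+2(1+2/\theta)\,\nu k\Big\}.
\end{equation}
They take $\nu$ of order $n4^n/N$. Gu\c t\u a, Kahn, Kueng and Tropp~\cite{GKKT} proved that $\|\hat\rho^{\,\rm lin}-\rho\|^2$ is at most of order $n3^n/N$, and the base $3$ also appears in the pseudo-Bayesian approach of \cite{MA}. (The arXiv version of \cite{BGK} states the order $n2^n/N$. By Corollary~\ref{schatten} below, no estimator has this accuracy for large $n$.) With no assumption on the rank, linear inversion has squared Frobenius risk at most $5^n/N$. This yields the copy complexity $10^n$ in trace norm \cite{Yu,ADLY1}, which is optimal up to a factor $\sqrt n$ \cite{ADLY2}. For exactly pure states, a different arrangement of Pauli measurements reaches the base $2$ \cite{GGHSS}. For a general state, the best published cost of the rank $k$ that we know is thus $\min(kn3^n,5^n)/N$.

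In this paper we lower this cost to $\Psi(k)/N$, up to polynomial factors, where $\Psi(k)=kK(k)^n$ and the base $K(k)$ decreases from $21/8$ at $k=1$ to $5/2$ at $k=2^n$. We have
$$
\frac{\Psi(k)}{k3^n}\le\Big(\frac78\Big)^n,\qquad \frac{\Psi(k)}{5^n}\le\Big(\frac{k}{2^n}\Big)^{10/11}.
$$
The gain over both earlier bounds is therefore exponential whenever $k\le 2^{\alpha n}$ with $\alpha<1$. We prove a lower bound with the same function $\Psi$ for every $k$. It concerns states of approximate rank $k$; we do not claim optimality when the rank is known to be exactly $k$.

A better bound on the operator norm in (\ref{old}) could not give this result. By Corollary~\ref{schatten}, whatever the preliminary estimator, $\nu$ would have the base $21/8$ or more, and this base would be paid at every rank. We control all the singular values of the preliminary error instead, and use a penalty which is concave in the rank.

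Several ingredients have precedents. An overcomplete measurement has many inversion formulas, called dual frames. Adapting them to the state goes back to \cite{DP}, and was developed for classical shadows in \cite{Inn,FDTT,MKCG}. A minimax choice of the frame for one observable is studied in \cite{CMD}. We let the frame of each qubit depend on the outcomes of the preceding ones, and we bound its variance with King's argument for entanglement breaking channels \cite{King}. Penalties built on Ky Fan norms of the noise were used in Gaussian regression by Giraud~\cite{Giraud}.

Section~\ref{setup} fixes the notation and defines $\Psi$. Section~\ref{inv} gives the inversion formulas. Section~\ref{est} contains the estimator and the oracle inequality, and Section~\ref{opt} the lower bounds. The proofs are collected in the Appendix.

\section{Basic notation and setup}\label{setup}

A state is a positive semidefinite $2^n\times2^n$ matrix $\rho$ of trace one. We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$, with $\lambda_j=0$ for $j>2^n$. Keeping the $k$ largest ones in a spectral decomposition gives the matrix $\rho_{[k]}$.

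An observation is a pair $\omega=(\mathbf a,\mathbf r)$, made of a setting $\mathbf a\in\{x,y,z\}^n$ and an outcome $\mathbf r\in\{-1,1\}^n$. In the setting $\mathbf a$, the outcome $\mathbf r$ has probability $\Tr(\rho P_\omega)$, where
$$
P_\omega=\bigotimes_{i=1}^n\frac{I+r_i\sigma_{a_i}}2 .
$$
Each setting is measured on $m$ independent copies, and $N=m3^n$. For a Hermitian matrix $H$ and a function $Z$ of $\omega$, put
$$
p_H(\omega)=3^{-n}\,\Tr(HP_\omega),\qquad \E_\rho Z=\sum_\omega p_\rho(\omega)Z(\omega).
$$
The average of $Z$ over a sample in which all settings appear equally often has expectation $\E_\rho Z$.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_p$ for the operator, Frobenius and Schatten norms, and $\langle A,B\rangle=\Tr(A^\dagger B)$. The Ky Fan norm $\|A\|_{(k)}$ is the Euclidean norm of the $k$ largest singular values of $A$. It satisfies $|\langle X,A\rangle|\le\|X\|_F\|A\|_{(k)}$ when ${\rm rank}(X)\le k$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$.

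Our rate is built from the two functions
$$
w_\pm(t)=\frac{5\pm t-t^2}{2},\qquad 0\le t\le\frac12 .
$$
Let $h(u)=-u\log u-(1-u)\log(1-u)$. For a real $k\in[1,2^n]$, let $u\in[0,1/2]$ solve $e^{nh(u)}=k$, and define
\begin{equation}\label{Psi}
K(k)=\max_{0\le t\le 1/2}w_+(t)^{1-u}\,w_-(t)^{u},\qquad \Psi(k)=k\,K(k)^n .
\end{equation}
Here are some values, to three decimals:
$$
\begin{array}{c|ccccc}
k&1&2^{n/4}&2^{n/2}&2^{3n/4}&2^n\\ \hline
K(k)&2.625&2.603&2.573&2.538&2.500
\end{array}
$$
For $1\le\gamma\le\infty$, let $\kappa_\gamma$ be the maximum over $t\in[0,1/2]$ of the $\ell_\gamma$ norm of $(w_+(t),w_-(t))$.

\begin{fact}\label{rate}
We have $\kappa_\gamma\ge\frac52\,2^{1/\gamma}$, with equality if and only if $\gamma\le11$, and $\kappa_\infty=21/8$. Moreover,
$$
\kappa_\gamma^n=\max_{k\in[1,2^n]}k^{1/\gamma-1}\,\Psi(k),\qquad
\Psi(k)=\min_{11\le\gamma\le\infty}k^{1-1/\gamma}\kappa_\gamma^n .
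$$
\end{fact}
The last formula shows that $\Psi$ is concave and that
\begin{equation}\label{growth}
(\ell/k)^{10/11}\le\Psi(\ell)/\Psi(k)\le\ell/k\qquad\text{for }k\le\ell .
\end{equation}
The choices $\gamma=\infty$ and $\gamma=11$ give the bound in the abstract. The choice $t=0$ in (\ref{Psi}) gives $K(k)\ge5/2$.

\section{Inversion formulas for the model}\label{inv}

A dual frame is a family of Hermitian matrices $D(\omega)$ such that
$$
\sum_\omega p_H(\omega)D(\omega)=H\qquad\text{for every Hermitian }H.
$$
Averaging a dual frame over the data gives an unbiased estimator of $\rho$. The estimator $\hat\rho^{\,\rm lin}$ corresponds to $D(\omega)=\bigotimes_i(I+3r_i\sigma_{a_i})/2$. There are $6^n$ probabilities for $4^n$ coordinates, so many other choices exist. We use this freedom to reduce the variance on a given subspace.

\begin{prop}\label{frame}
For every projector $\Pi$ of rank $k\ge1$ there is a dual frame $D^\Pi$ such that
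$$
\max_\omega\|D^\Pi(\omega)\|\le(5/2)^n
\qquad\text{and}\qquad
\E_\rho\|\Pi D^\Pi\|_F^2\le\Psi(k)\quad\text{for every state }\rho .
$$
\end{prop}
The frame $D^\Pi$ does not depend on the unknown state. The second condition reads $3^{-n}\sum_\omega\|\Pi D(\omega)\|_F^2\,P_\omega\le\Psi(k)I$. Finding $D^\Pi$ is therefore a convex feasibility problem of size polynomial in $2^n$. We fix one solution for each $\Pi$.

\section{Estimation procedure and error bounds}\label{est}

We assume $m\ge2n+2$. For smaller $m$, the quantities $n4^n/N$ and $n3^n/N$ of the Introduction are of order one or more. We split the data into $2n+2$ disjoint batches, each containing $\lfloor m/(2n+2)\rfloor$ repetitions of every setting.

\subsection{Preliminary estimator}

Each round of the following procedure locates the subspace where the latest estimate is most noisy. The next round estimates the corresponding rows and columns again, with a frame suited to them. The dimension of this subspace is halved every time.

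\medskip
\noindent{\bf Algorithm}:\\
\underline{Input}: the $2n+2$ batches.\\
\underline{Output}: a Hermitian matrix $\tilde\rho$.\\
Put $\tilde\rho_0=0$ and $\Pi_0=I$. For $j=0,\dots,n$:
\begin{enumerate}
\item[Step 1.] Let $Z_j(\omega)=D^{\Pi_j}(\omega)-\Pi_j^\perp D^{\Pi_j}(\omega)\Pi_j^\perp$.
\item[Step 2.] Let $S_j$ be the average of $Z_j^2$ over an unused batch. Let $\Pi_{j+1}$ project on $\lfloor2^{n-j-1}\rfloor$ leading eigenvectors of $S_j$.
\item[Step 3.] Let $\bar Z_j$ be the average of $Z_j$ over another unused batch. Put $\tilde\rho_{j+1}=\Pi_j^\perp\tilde\rho_j\Pi_j^\perp+\bar Z_j$.
\end{enumerate}
Return $\tilde\rho=\tilde\rho_{n+1}$ if $\|\tilde\rho_{n+1}\|\le2$, and $\tilde\rho=0$ otherwise.
\medskip

Only the processing of the data is sequential; the measurements are those of \cite{ABHMM}. For $\varepsilon\in(0,1)$, put
$$
A_\varepsilon=350\,(n+1)^3\log\frac{4^{n+1}}{\varepsilon},\qquad
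\nu(k)=A_\varepsilon\,\frac{\Psi(k)}N\quad(1\le k\le2^n),
$$
with $\nu(0)=0$ and $\nu(k)=\nu(2^n)$ for $k>2^n$. By (\ref{growth}), $\nu$ is nondecreasing and $\nu(2k)\le2\nu(k)$.

\begin{prop}\label{pilot}
For every state $\rho$, with probability at least $1-\varepsilon$,
$$
\|\tilde\rho-\rho\|_{(k)}^2\le\nu(k)\quad\text{for all }k,
\qquad
\|\tilde\rho-\rho\|_p^2\le A_\varepsilon\,\frac{\kappa_{p/2}^n}{N}\quad\text{for all }p\in[2,\infty].
$$
\end{prop}

\subsection{Rank penalized estimator}

Let $\hat R_k$ be obtained from a fixed spectral decomposition of $\tilde\rho$ by keeping the positive parts of the $k$ largest eigenvalues. In Frobenius norm, it is a closest matrix to $\tilde\rho$ among positive semidefinite matrices of rank at most $k$. Define
\begin{equation}\label{pen}
\hat k\in\arg\min_{0\le k\le2^n}\Big\{\|\hat R_k-\tilde\rho\|_F^2+4\nu(k)\Big\},\qquad\hat\rho=\hat R_{\hat k}.
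\end{equation}

\begin{thm}\label{main}
Let $m\ge2n+2$ and $\varepsilon\in(0,1)$. For every state $\rho$, with probability at least $1-\varepsilon$,
\begin{equation}\label{oracle}
\|\hat\rho-\rho\|_F^2\le\min_{0\le k\le2^n}\Big\{\sum_{j>k}\lambda_j^2+64\,\nu(k)\Big\}.
\end{equation}
On the same event, for every $k\geq1$ such that $\lambda_{k+1}\le\lambda_k/2$,
\begin{equation}\label{gap}
\|\hat R_k-\rho_{[k]}\|_F^2\le32\,\nu(k),\qquad
\|\hat R_k-\rho\|_F^2\le\sum_{j>k}\lambda_j^2+16\,\nu(k).
\end{equation}
\end{thm}
The states form a closed convex set. Hence (\ref{oracle}) also holds for the state closest to $\hat\rho$ in Frobenius norm.

\begin{cor}\label{rank}
If $\rho$ has rank $d$, then with probability at least $1-\varepsilon$ we have $\hat k<2d$ and
$$
\|\hat\rho-\rho\|_F^2\le64\,\nu(d)\le64A_\varepsilon\,\frac dm\Big(\frac56\Big)^n\min\Big\{\Big(\frac{21}{20}\Big)^n,\Big(\frac{2^n}d\Big)^{1/11}\Big\},
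\qquad
\|\hat\rho-\rho\|_1^2\le192\,d\,\nu(d).
$$
\end{cor}
The corresponding Frobenius bound in \cite{ABHMM} is of order $dn(4/3)^n/m$. At $d=2^n$ we have $d\,\Psi(d)=10^n$, so the trace norm bound meets the optimal exponent of \cite{Yu,ADLY2}.

\section{Optimality of the procedure}\label{opt}

For an integer $1\le k\le2^n$ and $0<\eta\le1/4$, we define the states of approximate rank $k$ by
$$
\mathcal S(k,\eta)=\Big\{\rho:\ \lambda_{k+1}\le\lambda_k/2,\quad\sum_{j>k}\lambda_j\le\eta\Big\}.
$$
This class decreases to the set of states of rank at most $k$ as $\eta\to0$. On it, $\rho_{[k]}$ is uniquely defined. Let
$$
\mathcal R_m(k,\eta)=\inf_{\hat R}\ \sup_{\rho\in\mathcal S(k,\eta)}\E\|\hat R-\rho_{[k]}\|_F^2,
$$
where the infimum is over all estimators. Below, $C$ is a numerical constant.

\begin{thm}\label{minimax}
For all $m\ge2n+2$, we have $\mathcal R_m(k,\eta)\le Cn^4\,\Psi(k)/N$. For $3\le k\le2^n$ and every $\eta\in(0,1/4]$,
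$$
\liminf_{m\to\infty}N\,\mathcal R_m(k,\eta)\ge\frac{\Psi(k)}{32(n+1)} .
$$
For $k=1,2$, this lower bound holds with an additional factor $\eta$.
\end{thm}
For $\rho\in\mathcal S(k,\eta)$ and any Hermitian $R$ of rank at most $k$, we shall see that
\begin{equation}\label{curv}
\|R-\rho\|_F^2-\sum_{j>k}\lambda_j^2\ge\frac12\,\|R-\rho_{[k]}\|_F^2 .
\end{equation}
So the remainder in the second inequality of (\ref{gap}) is also optimal, up to polynomial factors, among estimators of rank at most $k$. The same proof shows that the preliminary estimator is optimal.

\begin{cor}\label{schatten}
For $2\le p\le\infty$, let $\mathcal R_m^{(p)}$ be the minimax risk over all states for the loss $\|\cdot\|_p^2$. Then
$$
\mathcal R_m^{(p)}\le Cn^4\,\frac{\kappa_{p/2}^n}N\quad(m\ge2n+2),
\qquad
\liminf_{m\to\infty}N\,\mathcal R_m^{(p)}\ge\frac{\kappa_{p/2}^n}{4(n+1)} .
$$
\end{cor}
By Fact~\ref{rate}, the base equals $\frac52\,4^{1/p}$ exactly when $p\le22$. It equals $21/8$ for the operator norm.

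Finally, other local experiments cannot lower the base of the Ky Fan bound in Proposition~\ref{pilot} by more than half a percent. Call a finite positive operator valued measure (POVM) local if its elements are positive multiples of tensor products of one-qubit projectors of rank one. This covers measuring the qubits one by one, in arbitrary bases that depend on the previous outcomes.

\begin{prop}\label{adaptive}
Suppose that $N$ copies are measured one at a time, with local POVMs that may depend on all past outcomes. Then, with the infimum taken over these strategies and over all estimators,
$$
\liminf_{N\to\infty}N\,\inf\,\sup_\rho\E\|\hat R-\rho\|_{(k)}^2\ge(0.995)^n\,\frac{\Psi(k)}{4(n+1)}\qquad(1\le k\le2^n).
$$
\end{prop}

\section{Conclusions}

With the same Pauli data, a better choice of inversion formulas and a concave penalty reduce the error bound of rank penalized tomography by an exponential factor. The function $\Psi$ gives the exact exponent, at every rank, for estimating the dominant part of a state of approximately low rank.

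The upper bounds hold for finite samples, while the lower bounds are for large $m$. The latter use states of full rank, although for $k\ge3$ these are arbitrarily close to rank $k$. They do not rule out a faster rate on the states of rank exactly $k$. Nor do they rule out a smaller remainder in (\ref{oracle}) for estimators of unrestricted rank. We have not optimized the polynomial factors, so the gain is a statement about large $n$.

\section{Appendix}

{\bf Proof of Fact~\ref{rate}.}
For $0<t<1/2$ and finite $\gamma$, the derivative of $w_+^\gamma+w_-^\gamma$ has the sign of $w_+^{\gamma-1}(1-2t)-w_-^{\gamma-1}(1+2t)$. This is the sign of $\gamma-1-q(t)$, where
$$
q(t)=\log\frac{1+2t}{1-2t}\Big/\log\frac{w_+(t)}{w_-(t)} .
$$
Both logarithms vanish at $t=0$. With $y=t^2$, the ratio of their derivatives is
$$
\frac{2(25-11y+y^2)}{(1-4y)(5+y)} .
$$
This ratio equals $10$ at $y=0$. Its derivative in $y$ has the sign of $420+210y-63y^2$, which is positive on $[0,1/4)$. By the monotone form of l'H\^opital's rule, $q$ increases strictly from $10$ to $\infty$. So the maximum defining $\kappa_\gamma$ is attained only at $t=0$ if $\gamma\le11$, and only at the solution of $q(t)=\gamma-1$ if $11<\gamma<\infty$. Also $\kappa_\infty=w_+(1/2)=21/8$.

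The Gibbs variational formula gives
$$
(w_+^\gamma+w_-^\gamma)^{1/\gamma}=\max_{0\le u\le1/2}e^{h(u)/\gamma}\,w_+^{1-u}w_-^u,
$$
with the maximum at $(1-u)/u=(w_+/w_-)^\gamma$. Maximizing over $t$ proves the formula for $\kappa_\gamma^n$, the case $\gamma=\infty$ being immediate. In particular $\Psi(k)\le k^{1-1/\gamma}\kappa_\gamma^n$ for all $k$ and $\gamma$.

For $\gamma=1+q(t)$, this is an equality at the $k$ whose parameter $u$ satisfies
$$
\frac{1-u}u=\frac{w_+(t)\,(1+2t)}{w_-(t)\,(1-2t)} .
$$
As $t$ runs over $(0,1/2)$, the right side takes every value in $(1,\infty)$. This covers $1<k<2^n$. For $k=1$ take $\gamma=\infty$, and for $k=2^n$ take $\gamma=11$.
\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{frame}.}
{\it One qubit.} For $c\in\mathbb R^3$ with $|c|\le1/2$, put
$$
D_c(a,r)=\frac{I+\hat s\cdot\sigma}2,\qquad\hat s=c+3(r-c_a)e_a ,
$$
where $e_x,e_y,e_z$ is the canonical basis. If $H=(h_0I+v\cdot\sigma)/2$, then $p_H(a,r)=(h_0+rv_a)/6$. It follows that $\sum p_H=h_0$ and $\sum p_H\,\hat s=v$, so $D_c$ is a dual frame. Since $|c-3c_ae_a|\le2|c|\le1$, we have $|\hat s|\le4$ and $\|D_c\|\le5/2$.

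Consider a state with Bloch vector $s$, and let $t=|s|$. From $|\hat s|^2=9+|c|^2+3c_a^2-12rc_a$ we get
$$
\E D_c^2=\frac12\big[(5+|c|^2-2\,c\cdot s)\,I+s\cdot\sigma\big].
$$
If $t\le1/2$, choose $c=s$. The eigenvalues are then $w_\pm(t)$. If $t>1/2$, choose $c=s/(2t)$. The eigenvalues are then $21/8=w_+(1/2)$ and $21/8-t\le w_-(1/2)$. In both cases $\|\E D_c^2\|_\gamma\le\kappa_\gamma$ for every $\gamma$.

{\it A tensor inequality.} For positive semidefinite matrices $B_i$ and $V_i$,
\begin{equation}\label{king}
\Big\|\sum_iB_i\otimes V_i\Big\|_\gamma\le\Big\|\sum_iB_i\Big\|_\gamma\ \max_i\|V_i\|_\gamma .
\end{equation}
We recall the argument of \cite{King}. It uses the Lieb--Thirring inequality, $\Tr(YVY^\dagger)^\gamma\le\Tr[(Y^\dagger Y)^\gamma V^\gamma]$ for $V\ge0$ and $\gamma\ge1$. Take the block row $B=(B_1^{1/2},B_2^{1/2},\dots)$, $Y=B\otimes I$ and $V=\bigoplus_iI\otimes V_i$. Then
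$$
\Tr\Big(\sum_iB_i\otimes V_i\Big)^\gamma\le\sum_i\Tr\big[(B^\dagger B)^\gamma\big]_{ii}\ \Tr V_i^\gamma\le\Tr(BB^\dagger)^\gamma\ \max_i\Tr V_i^\gamma ,
$$
where $[\,\cdot\,]_{ii}$ is the $i$th diagonal block. This is (\ref{king}). The case $\gamma=\infty$ follows by a limit.

{\it A frame for a known state.} Let $\mathcal D$ be the set of dual frames with $\max_\omega\|D(\omega)\|\le(5/2)^n$. We show by induction on $n$ that every state $\rho$ has a frame $D_\rho\in\mathcal D$ with $\|\E_\rho D_\rho^2\|_\gamma\le\kappa_\gamma^n$ for all $\gamma$.

Write $\omega=(\omega_1,\omega')$, where $\omega_1$ concerns the first qubit. Then $p_\rho(\omega)=p_{\rho^{(1)}}(\omega_1)\,p_{\rho|\omega_1}(\omega')$. Here $\rho^{(1)}$ is the state of the first qubit. The state $\rho|\omega_1$ is that of the other qubits given $\omega_1$, chosen arbitrarily if $\omega_1$ has probability zero. Choose $c$ for $\rho^{(1)}$ as above, and put
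$$
D_\rho(\omega)=D_c(\omega_1)\otimes D_{\rho|\omega_1}(\omega').
$$
For $H=H_1\otimes H'$, the sum over $\omega'$ in the definition of a dual frame produces $H'$, whatever $\omega_1$ is. The sum over $\omega_1$ then produces $H$. By linearity $D_\rho$ is a dual frame, and the bound on its norm is clear. Finally,
$$
\E_\rho D_\rho^2=\sum_{\omega_1}p_{\rho^{(1)}}(\omega_1)D_c(\omega_1)^2\otimes\E_{\rho|\omega_1}D_{\rho|\omega_1}^2 ,
$$
and (\ref{king}) completes the induction.

{\it A frame for all states.} By H\"older's inequality and Fact~\ref{rate},
$$
\E_\rho\|\Pi D_\rho\|_F^2=\Tr(\Pi\,\E_\rho D_\rho^2)\le\min_\gamma k^{1-1/\gamma}\kappa_\gamma^n=\Psi(k).
$$
The function $(D,\rho)\mapsto\E_\rho\|\Pi D\|_F^2$ is continuous, convex in $D$ and linear in $\rho$. Both $\mathcal D$ and the set of states are compact and convex. The minimax theorem \cite{Sion} gives
$$
\min_{D\in\mathcal D}\max_\rho\E_\rho\|\Pi D\|_F^2=\max_\rho\min_{D\in\mathcal D}\E_\rho\|\Pi D\|_F^2\le\Psi(k).
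$$
\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{pilot}.}
We need the following result.
\begin{thm}[Matrix Bernstein inequality \cite{Tropp}]\label{bern}
Let $X_i$ be finitely many independent centered Hermitian matrices of size $2^n$, with $\|X_i\|\le B$ and $\|\sum_i\E X_i^2\|\le\varsigma^2$. For $t>0$,
$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2^{n+1}\exp\Big(-\frac{t^2/2}{\varsigma^2+Bt/3}\Big).
$$
\end{thm}
Put $b=(5/2)^n$ and $L=\log(4^{n+1}/\varepsilon)$. Each batch has size $M\ge N/(4n+4)$.

If $M<38bL$, then $A_\varepsilon b/N\ge350\,bL/M>9$. Both claims then follow from $\|\tilde\rho-\rho\|\le3$, since $\Psi(k)\ge kb$ and $\kappa_{p/2}^n\ge2^{2n/p}b$. So assume $M\ge38bL$. If $\|\tilde\rho_{n+1}\|>2$, then $\|\tilde\rho_{n+1}-\rho\|>1\ge\|\rho\|_F$, and returning $0$ decreases all the errors considered. It is therefore enough to bound $\tilde\rho_{n+1}-\rho$.

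{\it One round.} Condition on the rounds before $j$. The projector $\Pi_j$ has rank $k_j=2^{n-j}$. Put
$$
v=\Psi(k_j)/k_j\ge b,\qquad V=\E_\rho Z_j^2,\qquad\xi_j=\bar Z_j-\E_\rho Z_j .
$$
Since $\|Z_j\|_F^2\le2\|\Pi_jD^{\Pi_j}\|_F^2$, Proposition~\ref{frame} gives $\|Z_j\|\le2b$ and $\Tr V\le2k_jv$.

In Step 2, consider the matrices $(V+vI)^{-1/2}Z_j^2\,(V+vI)^{-1/2}$ at the $M$ observations. They lie between $0$ and $4bI$, and their expectations sum to at most $MI$. Apply Theorem~\ref{bern} to their centered versions, with $B=4b$, $\varsigma^2=4bM$ and $t=M/2$. The exponent is $-3M/(112b)\le-L$. Outside an event of probability $2^{n+1}e^{-L}$, we thus have
$$
S_j\le\tfrac32V+\tfrac12vI,\qquad V\le2S_j+vI .
$$
The eigenvalue of $V$ of index $\lfloor k_j/2\rfloor+1$ is at most $4v$, by the bound on the trace. The eigenvalue of $S_j$ of the same index is then at most $13v/2$. By the choice of $\Pi_{j+1}$,
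$$
\Pi_{j+1}^\perp V\,\Pi_{j+1}^\perp\le14\,vI .
$$

Now condition also on Step 2. We have $(\Pi_{j+1}^\perp Z_j\Pi_{j+1}^\perp)^2\le\Pi_{j+1}^\perp Z_j^2\,\Pi_{j+1}^\perp$. Apply Theorem~\ref{bern} to the centered matrices $\Pi_{j+1}^\perp Z_j\Pi_{j+1}^\perp$ of Step 3, with $B=4b$, $\varsigma^2=14vM$ and $t=6\sqrt{vLM}$. As $Bt/3\le8vM/\sqrt{38}<2vM$, the exponent is again at most $-L$. Outside another event of probability $2^{n+1}e^{-L}$,
\begin{equation}\label{round}
\|\Pi_{j+1}^\perp\,\xi_j\,\Pi_{j+1}^\perp\|^2\le\frac{36L}{M}\,\frac{\Psi(k_j)}{k_j}.
\end{equation}
The probability that (\ref{round}) fails for some $j$ is at most $(n+1)2^{n+2}e^{-L}\le\varepsilon$.

{\it All rounds.} Since $\E_\rho Z_j=\rho-\Pi_j^\perp\rho\,\Pi_j^\perp$, Step 3 gives
$$
\tilde\rho_{j+1}-\rho=\Pi_j^\perp(\tilde\rho_j-\rho)\Pi_j^\perp+\xi_j .
$$
Using $\Pi_0^\perp=0$ and $\Pi_{n+1}^\perp=I$, we obtain
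$$
\tilde\rho_{n+1}-\rho=\sum_{j=0}^nE_j,\qquad
E_j=\Pi_{n+1}^\perp\cdots\Pi_{j+1}^\perp\ \xi_j\ \Pi_{j+1}^\perp\cdots\Pi_{n+1}^\perp .
$$
We have $\Pi_j^\perp\xi_j\Pi_j^\perp=0$, so $\xi_j$ and $E_j$ have rank at most $2k_j$. Also $\|E_j\|^2$ is bounded by the right side of (\ref{round}). By (\ref{growth}) and Fact~\ref{rate},
$$
\|E_j\|_{(k)}^2\le\min(k,2k_j)\|E_j\|^2\le\frac{72L}M\,\Psi(k),\qquad
\|E_j\|_p^2\le(2k_j)^{2/p}\|E_j\|^2\le\frac{72L}M\,\kappa_{p/2}^n .
$$
We conclude by the triangle inequality, since $72(n+1)^2L/M\le A_\varepsilon/N$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{main} and of (\ref{curv}).}
We work on the event of Proposition~\ref{pilot} and put $\Delta=\tilde\rho-\rho$. For a given $k$, let $T=\rho-\rho_{[k]}$ and $X=\hat R_k-\rho_{[k]}$. The definition of $\hat R_k$ gives $\|X-T-\Delta\|_F\le\|T+\Delta\|_F$. As $X$ has rank at most $2k$,
\begin{equation}\label{basic}
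e_k:=\|\hat R_k-\rho\|_F^2-\|T\|_F^2=\|X\|_F^2-2\langle X,T\rangle\le2\langle X,\Delta\rangle\le2\sqrt{2\nu(k)}\,\|X\|_F .
\end{equation}

Suppose first that $\lambda_{k+1}\le\lambda_k/2$. Then $\rho_{[k]}$ is a best approximation of rank at most $k$ to $\rho_{[k]}+2T$. So every Hermitian $R$ of rank at most $k$ satisfies $\|R-\rho_{[k]}\|_F^2\ge4\langle R-\rho_{[k]},T\rangle$, which is (\ref{curv}). Together with (\ref{basic}), this gives $\|X\|_F^2\le32\nu(k)$ and then $e_k\le16\nu(k)$. This proves (\ref{gap}).

Now let $k$ attain the minimum in (\ref{oracle}), with no assumption on the eigenvalues. Comparing $k$ with $\min(2k,2^n)$, we get
$$
\|T\|_{(k)}^2=\sum_{k<j\le2k}\lambda_j^2\le64\big(\nu(2k)-\nu(k)\big)\le64\,\nu(k).
$$
Let $Q$ project on the kernel of $\rho_{[k]}$. The matrix $QXQ=Q\hat R_kQ$ has rank at most $k$, and so
$$
\langle X,T\rangle=\langle QXQ,T\rangle\le8\sqrt{\nu(k)}\,\|X\|_F .
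$$
By (\ref{basic}), $\|X\|_F\le2(8+\sqrt2)\sqrt{\nu(k)}$, and therefore $e_k\le54\,\nu(k)$.

It remains to compare $\hat k$ with $k$. Put $Y=\hat R_{\hat k}-\hat R_k$. The quantity $\|\hat R_{\hat k}-\tilde\rho\|_F^2-\|\hat R_k-\tilde\rho\|_F^2$ equals $-\|Y\|_F^2$ if $\hat k\ge k$, and $\|Y\|_F^2$ otherwise.

If $\hat k\ge k$, then (\ref{pen}) gives $\|Y\|_F^2\ge4\nu(\hat k)-4\nu(k)$. Since $Y$ has rank at most $\hat k$,
$$
\|\hat\rho-\rho\|_F^2-\|\hat R_k-\rho\|_F^2=-\|Y\|_F^2+2\langle Y,\Delta\rangle\le-\tfrac12\|Y\|_F^2+2\nu(\hat k)\le2\nu(k).
$$
If $\hat k<k$, then (\ref{pen}) gives $\|Y\|_F^2\le4\nu(k)$, and $Y$ has rank at most $k$. The same difference now equals $\|Y\|_F^2+2\langle Y,\Delta\rangle\le8\nu(k)$. In both cases $\|\hat\rho-\rho\|_F^2\le\|T\|_F^2+62\,\nu(k)$.
\hfill$\Box$

\medskip
{\bf Proof of Corollary~\ref{rank}.}
The Frobenius bound is (\ref{oracle}) with $k=d$. Suppose $\hat k>d$. Weyl's inequality gives $\lambda_{d+i}(\tilde\rho)\le\lambda_i(\Delta)$. With (\ref{pen}), this yields
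$$
4\nu(\hat k)-4\nu(d)\le\|\hat R_{\hat k}-\hat R_d\|_F^2\le\|\Delta\|_{(\hat k)}^2\le\nu(\hat k).
$$
So $\nu(\hat k)\le\frac43\nu(d)$, and (\ref{growth}) forces $\hat k<2d$. Thus $\hat\rho-\rho$ has rank at most $3d$, and the trace norm bound follows from the Cauchy--Schwarz inequality.
\hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{minimax} and Corollary~\ref{schatten}.}
The estimators $\hat R_k$ and $\tilde\rho$ do not depend on $\varepsilon$. The upper bounds follow by integrating (\ref{gap}) and Proposition~\ref{pilot} over $\varepsilon$. We turn to the lower bounds.

{\it Reduction to the Fisher information.} For a matrix $\varrho\ge0$ with all $p_\varrho(\omega)>0$, consider the positive definite quadratic form
$$
F_\varrho(H)=\sum_\omega\frac{p_H(\omega)^2}{p_\varrho(\omega)} .
$$
The data are $m$ independent repetitions of the experiment in which each setting is measured once. Around a positive definite state $\varrho$, this is a smooth model on a finite sample space. Its Fisher information is $3^nF_\varrho$, restricted to traceless matrices. Let $(H_i)$ be an $F_\varrho$-orthonormal basis of these matrices. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} gives
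\begin{equation}\label{lam}
\liminf_{m\to\infty}N\,\inf_{\hat\psi}\,\sup_{\rho\in\mathcal U}\E\|\hat\psi-\psi(\rho)\|_F^2\ge\sum_i\|\dot\psi(H_i)\|_F^2 ,
\end{equation}
for every neighbourhood $\mathcal U$ of $\varrho$ and every map $\psi$ with derivative $\dot\psi$ at $\varrho$.

Fix an integer $1\le\ell\le2^n$. Let $\Pi$ project on $\ell$ vectors of the computational basis with the smallest Hamming weights. Let $G$ be the quadratic form $H\mapsto\|\Pi H\|_F^2$, and put
$$
J(\varrho)=\sum_i\|\Pi H_i\|_F^2=\Tr(GF_\varrho^{-1}),
$$
where the forms are viewed as operators on traceless Hermitian matrices. If $\varrho\ge\theta\varrho'$ with $\theta>0$, then $F_\varrho\le F_{\varrho'}/\theta$, and so $J(\varrho)\ge\theta J(\varrho')$.

{\it A product state.} Let $u$ and the maximizer $t$ be those of (\ref{Psi}) for the rank $\ell$. Put $\tau_1=(I+t\sigma_z)/2$ and $\tau=\tau_1^{\otimes n}$. A direct computation shows that the four matrices
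$$
\tau_1,\qquad\frac{\sqrt3}2\,\sigma_x,\qquad\frac{\sqrt3}2\,\sigma_y,\qquad\frac{\sqrt{3(1-t^2)}}2\,\sigma_z
$$
are orthonormal for $F_{\tau_1}$. Their squares sum to $W={\rm diag}(w_+(t),w_-(t))$. Their tensor products are orthonormal for $F_\tau$, and all of them except $\tau$ are traceless. As $\tau_1^2\le\frac9{16}I\le W/3$,
$$
J(\tau)=\Tr(\Pi W^{\otimes n})-\Tr(\Pi\tau^2)\ge\tfrac23\,\Tr(\Pi W^{\otimes n}).
$$
Let $j=\lceil un\rceil$. At least $\ell/(n+1)$ binary strings have weight at most $j$. Indeed, if $j\le n/2$, then $\binom nj\ge e^{nh(j/n)}/(n+1)\ge\ell/(n+1)$. Otherwise there are at least $2^{n-1}$ such strings. At each of them, the diagonal entry of $W^{\otimes n}$ is at least $K(\ell)^nw_-/w_+\ge\frac{17}{21}K(\ell)^n$. Hence
\begin{equation}\label{Jtau}
J(\tau)\ge\tfrac23\,\Tr(\Pi W^{\otimes n})\ge\frac{\Psi(\ell)}{2(n+1)} .
\end{equation}

{\it Schatten norms.} Let the real number $k$ attain the maximum in Fact~\ref{rate} for $\gamma=p/2$, and take $\ell=\lceil k\rceil\le2k$. Apply (\ref{lam}) at $\tau$ to $\psi(\rho)=\Pi\rho$. Since $\|A\|_p^2\ge\ell^{2/p-1}\|\Pi A\|_F^2$ and $\ell^{2/p-1}\Psi(\ell)\ge\kappa_{p/2}^n/2$, the corollary follows from (\ref{Jtau}).

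{\it The rank $k$ part.} Let $\varrho$ be a positive definite state in the interior of $\mathcal S(k,\eta)$. Suppose that its leading eigenspace of dimension $k$ contains the range of $\Pi$. The map $\psi(\rho)=\rho_{[k]}$ is differentiable at $\varrho$. In an eigenbasis of $\varrho$, its derivative multiplies the entry $H_{ij}$ by $1$ if $i,j\le k$, and by $\lambda_i/(\lambda_i-\lambda_j)\ge1$ if $i\le k<j$. Thus $\|\dot\psi(H)\|_F\ge\|\Pi H\|_F$, and (\ref{lam}) gives
\begin{equation}\label{low}
\liminf_{m\to\infty}N\,\mathcal R_m(k,\eta)\ge J(\varrho).
\end{equation}

For $k\le2$, take $\ell=k$ and $\varrho=(1-\eta)\Pi/k+\eta\tau$. Since $\Pi$ projects on leading eigenvectors of $\tau$, we have $\lambda_k(\varrho)\ge3/(4k)$ and $\lambda_{k+1}(\varrho)\le\eta/(k+1)$. The eigenvalues after the $k$th sum to less than $\eta$. So (\ref{low}) applies, and $J(\varrho)\ge\eta J(\tau)$.

For $k\ge3$, take $\ell=k-2$. We replace $\tau$ by a state of rank at most two. Let $g_1,g_2$ be independent circular complex Gaussian vectors with covariance $\tau$, and let $\zeta=g_1g_1^\dagger+g_2g_2^\dagger$. For each $\omega$, the ratio $p_\zeta(\omega)/p_\tau(\omega)$ has density $ye^{-y}$ on $(0,\infty)$, so its inverse has mean one. Hence $\E F_\zeta=F_\tau$. By convexity of the matrix inverse,
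$$
\E J(\zeta)\ge J(\tau)=\tfrac12J(\tau)\,\E\,\Tr\zeta .
$$
As $J$ is homogeneous of degree one, some realization $\bar\zeta=\zeta/\Tr\zeta$ satisfies $J(\bar\zeta)\ge J(\tau)/2$. Let $\Pi'$ be a projector of rank $k$ whose range contains those of $\Pi$ and $\bar\zeta$, and put
$$
\varrho=\frac{1-\eta}2\Big(\frac{\Pi'}k+\bar\zeta\Big)+\frac\eta{2^n}\,I .
$$
Then $\lambda_k(\varrho)\ge3/(8k)+\eta2^{-n}>2\eta2^{-n}\ge2\lambda_{k+1}(\varrho)$, and the eigenvalues after the $k$th sum to less than $\eta$. So (\ref{low}) applies. Finally, $\varrho\ge\frac38\bar\zeta$ and $\Psi(k-2)\ge\Psi(k)/3$. By (\ref{Jtau}),
$$
J(\varrho)\ge\frac3{16}\,J(\tau)\ge\frac{\Psi(k)}{32(n+1)} .
$$
\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{adaptive}.}
The argument is a tensor product version of the trace bound of Gill and Massar~\cite{GM}. Keep $\Pi$, $G$, $t$, $\tau$ and $W$ from the previous proof, with $\ell=k$. For a local POVM $\mathcal M$, let $F^{\mathcal M}(H)=\sum_{E\in\mathcal M}(\Tr HE)^2/\Tr(\tau E)$.

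Put $\beta=\sqrt{1-t^2}$ and $\Lambda=2+\beta$. On one qubit, define $\Gamma_1(A)=\sum_iU_i\Tr(U_iA)$, where the $U_i$ are
$$
\tau_1,\qquad\frac{\sqrt\Lambda}2\,\sigma_x,\qquad\frac{\sqrt\Lambda}2\,\sigma_y,\qquad\frac{\sqrt{\Lambda\beta}}2\,\sigma_z .
$$
Their squares sum to
$$
W'=\tau_1^2+\tfrac14\Lambda^2I=W-\tfrac12(1-\beta)^2I\ge0.995\,W .
$$
Let $\Gamma=\Gamma_1^{\otimes n}$. As operators on all Hermitian matrices, $\Tr(G\Gamma)=\Tr(\Pi W'^{\otimes n})$.

Let $P=(I+v\cdot\sigma)/2$ with $|v|=1$. The squared norms of the two rows of $4\Gamma_1(P)$ are
\begin{align*}
&\big((1+tv_z)(1\pm t)\pm\Lambda\beta v_z\big)^2+\Lambda^2(1-v_z^2)\\
&\qquad=(1+tv_z)\big[(1+tv_z)(1\pm t)^2\pm2\Lambda\beta(1\pm t)v_z+\Lambda^2(1-tv_z)\big].
\end{align*}
The bracket is affine in $v$. So the rows of $\Gamma_1(P)$ have squared norms $\Tr(\tau_1P)\,\Tr(B_\pm P)$, for fixed matrices $B_\pm$ whose traces are the diagonal entries of $W'$. We take tensor products and use $\sum_{E\in\mathcal M}E=I$. For every local $\mathcal M$, this gives
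$$
\Tr(G\,\Gamma F^{\mathcal M}\Gamma)=\sum_{E\in\mathcal M}\frac{\|\Pi\,\Gamma(E)\|_F^2}{\Tr(\tau E)}=\Tr(\Pi W'^{\otimes n}).
$$
If $F=F^{\mathcal M}$ is invertible, then $F^{-1}\ge2\Gamma-\Gamma F\Gamma$, and so $\Tr(GF^{-1})\ge\Tr(\Pi W'^{\otimes n})$. For $F$, the matrix $\tau$ has norm one and is orthogonal to the traceless matrices. Restricting to these therefore subtracts $\Tr(\Pi\tau^2)$. Since $\tau_1^2\le W'/3$, the restricted trace $J^{\mathcal M}$ satisfies, by (\ref{Jtau}),
\begin{equation}\label{JM}
J^{\mathcal M}\ge\tfrac23\,\Tr(\Pi W'^{\otimes n})\ge(0.995)^n\,\frac{\Psi(k)}{2(n+1)} .
\end{equation}

Fix a smooth prior density with finite Fisher information and with compact support in the set of states $\rho>\tau/2$. Its information matrix is at most $N_0F_\tau$, for some $N_0$ that does not depend on $N$ or on the strategy. By the chain rule, the Fisher information of the data is the sum over the copies of the expected information of the POVM used. On the support of the prior, a POVM $\mathcal M$ has information at most $2F^{\mathcal M}$. Mixtures of local POVMs are local, and $F_\tau$ itself comes from a local POVM. So the information of the prior plus the mean information of the data is at most $(2N+N_0)F^{\mathcal M'}$, for some local $\mathcal M'$ with $F^{\mathcal M'}$ invertible.

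The multivariate van Trees inequality \cite{GL} says that the inverse of this total information bounds the Bayes mean square error matrix from below. Applied to the linear functional $\Pi\rho$, it gives
$$
\sup_\rho\E\|\Pi(\hat R-\rho)\|_F^2\ge\frac{J^{\mathcal M'}}{2N+N_0} .
$$
The result follows from (\ref{JM}) and $\|A\|_{(k)}\ge\|\Pi A\|_F$.
\hfill$\Box$

\end{document}
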